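\documentclass[11pt, a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern, indentfirst}
\usepackage[colorlinks=true, citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Glide paths of mean-variance efficient portfolios with jumps and no short sales: A square-root law}
\author{Claude}
\date{Autonomous unpublished manuscript}
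\maketitle

\begin{abstract}
This paper studies how the composition of the no-shorting mean-variance efficient portfolio can depend on the remaining horizon $\tau$, in a jump-diffusion market with constant coefficients, positive risk premia $\mu$ and nonsingular covariance matrix $\Sigma$. Without jumps, or without the constraint, the composition is constant. We show that with both, it can follow an essentially arbitrary path at a speed of order $\tau^{-1/2}$. Fix $(\mu,\Sigma)$ and take a $C^3$ path of weights which equals the static long-only tangency portfolio at $\tau=0$, avoids for long enough the stocks that this portfolio strictly rejects, and has $l$-th derivative at most a small multiple of $(1+\tau)^{-l/2}$, $l=1,2,3$. We construct a market with moments $(\mu,\Sigma)$ in which this path is exactly efficient, with an efficient frontier that does not depend on the path. Conversely, in every market the squared angular speed of the composition integrates over $[0,T]$ to at most $a\log(1+aT)$, where $a$ is the squared static long-only Sharpe ratio. Finally, if the tangency portfolio holds at least two stocks, the largest total variation of the composition over markets with jumps bounded by $M$ has exact order $\sqrt{T\log(T\wedge M)}$ for large $T$ and $M$.
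\end{abstract}

\section{Introduction.}

A basic conclusion of the mean-variance (MV) theory of Markowitz \cite{Ma} is that one risky fund is enough, and that means and covariances determine it. This remains true in the dynamic models of Li and Ng \cite{LN} and Zhou and Li \cite{ZL}: when the coefficients are constant, an efficient investor changes the size of the risky position but never its composition. The conclusion survives a ban on short sales if prices are continuous (Li, Zhou and Lim \cite{LZL}), and it survives jumps if short sales are allowed (see, e.g., \v{C}ern\'y, Ruf and Schweizer \cite[Theorem 2.20]{CRS}).

The combination of jumps and constraints is different. Czichowsky and Schweizer \cite{CS}, for cone constraints in semimartingale markets, and Shi and Xu \cite{SX}, for the no-shorting constraint in jump-diffusion markets, showed that the efficient wealth may jump over the vertex of the quadratic loss. This couples the two Riccati equations of the problem, and makes the optimal feedback depend on their solution. The feedback can therefore change with time in a market where nothing else does. Cui, Li and Li \cite[Remark 2.4]{CLL} pointed this out in discrete time, and it is visible in the one-stock example of \cite[Section 6.1]{SX}, where only the size of the position can vary.

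With several stocks, the composition becomes a curve in the simplex, parametrized by the remaining horizon $\tau$. We call it the \emph{glide path} of the market. The works above tell us how to compute the glide path of a given market. We ask the opposite question: \emph{which curves are glide paths?} In particular, how much do the mean vector $\mu$ and the covariance matrix $\Sigma$ say about the efficient composition, and how fast can it move? We are not aware of earlier results on these questions.

We answer them for constant coefficients, positive risk premia and nonsingular $\Sigma$. Let $a$ be the squared Sharpe ratio of the static long-only tangency portfolio $p^*$.
\begin{itemize}
\item In every market, the angular speed $V$ of the glide path satisfies $\int_0^TV^2\dd\tau\leq a\log(1+aT)$, whatever the number of stocks and the jump measure (Theorem \ref{speed}).
\item For every $(\mu,\Sigma)$, each $C^3$ curve issued from $p^*$ whose $l$-th derivative is at most $c_0(1+\tau)^{-l/2}$, $l=1,2,3$, is exactly the glide path of a market with these moments, provided it avoids for $\tau\leq 1/c_0$ the stocks that $p^*$ strictly rejects (Theorem \ref{main}). Here $c_0>0$ does not depend on the curve, and neither does the efficient frontier. On a finite range of horizons the jumps can be taken bounded, as in \cite{SX}. This yields a necessary and sufficient condition for a $C^3$ shape $\gamma(t/T)$ to be efficient (Corollary \ref{shape}). Together with the first result, it identifies $\sqrt\tau$ as the critical clock (Corollary \ref{clock}).
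\item If $p^*$ holds at least two stocks, the largest length of a glide path on $[0,T]$, over markets with jumps bounded by $M$, has exact order $\sqrt{T\log(T\wedge M)}$ for large $T$ and $M$ (Theorem \ref{turnover}).
\end{itemize}
Thus, at long horizons, $\mu$, $\Sigma$ and the whole term structure of efficient frontiers together say almost nothing about which stocks an efficient investor holds.

Our starting point is that the feedback in \cite{SX} moves along the path of a quadratic penalty problem, with the squared Sharpe ratio as the penalty parameter. Such paths are known to be complicated. Bolte and Pauwels \cite{BP}, extending an example of Torralba, constructed Tikhonov paths of infinite length; G\"artner, Jaggi and Maria \cite{GJM} found regularization paths with exponentially many pieces; Qian and Qian \cite{QQ} studied which curves arise from some convex penalty. In spirit, Theorem \ref{main} also resembles the indeterminacy theorem of Boldrin and Montrucchio \cite{BM} in growth theory. These results do not apply here, because our objective is fixed. The penalty has to come from a positive jump measure that fits inside $\Sigma$, and the speed at which the path is traversed is dictated by the Riccati equation of that same measure. We meet both requirements by prescribing the Riccati solution first and then solving a system of Volterra equations for the jump measure.

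Section \ref{sec:pf} describes the markets. Section \ref{sec:riccati} defines the glide path and bounds its speed. Section \ref{sec:paths} states the realization theorem and draws its consequences, and Section \ref{sec:proof} proves it. Section \ref{sec:examples} gives explicit markets whose glide paths have the largest possible order of length.

\section{Problem formulation.}\label{sec:pf}

Let $m\geq2$. We write $\R^m_+$ for the nonnegative orthant, $\mathbf e_1,\ldots,\mathbf e_m$ for the standard basis, $\mathbf 1$ for their sum, $|\cdot|$ for the Euclidean norm, and $\Delta=\{p\in\R^m_+\mid \mathbf 1^\top p=1\}$. Symmetric matrices are ordered as quadratic forms, and $x^\pm=\max\{\pm x,0\}$. The following data are fixed throughout.

\begin{assmp}\label{assu}
The vector $\mu\in\R^m$ has positive components, and the $m\times m$ matrix $\Sigma$ is symmetric and positive definite.
\end{assmp}

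A \emph{market} is a pair $(\sigma,\nu)$, where $\sigma\in\R^{m\times m}$ and $\nu$ is a finite Borel measure on $(-1,\infty)^m\setminus\{0\}$, such that
\begin{align}\label{cov}
\sigma\sigma^\top+\int\beta\beta^\top\nu(\mathrm d\beta)=\Sigma .
\end{align}
Let $\cM$ be the set of markets, and $\cM_M$ the subset on which $|\beta|\leq M$ $\nu$-a.e. Markets with bounded jumps are those of \cite{SX} with time-invariant coefficients.

Given a market, take a filtered probability space satisfying the usual conditions, with an $m$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$ with compensator $\nu(\mathrm d\beta)\dd t$. Denote the compensated measure by $\widetilde N$. The interest rate is zero, and the stock prices satisfy $\mathrm dS_{i,t}=S_{i,t-}\dd R_{i,t}$, where
\[
\mathrm dR_t=\mu\dd t+\sigma\dd W_t+\int\beta\,\widetilde N(\mathrm dt,\mathrm d\beta).
\]
All markets in $\cM$ thus have the same mean $\mu$ and covariance $\Sigma$ of returns per unit time. In the markets we construct, $\sigma$ is invertible, so Girsanov's theorem provides an equivalent martingale measure.

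Let $\mathcal U$ be the set of predictable $\R^m_+$-valued processes $\pi$ with $\E\int_0^T|\pi_t|^2\dd t<\infty$. The wealth generated by $\pi$ is $X_t=x_0+\int_0^t\pi_s^\top\dd R_s$. For a horizon $T>0$ and a target $z>x_0$, the MV problem is
\begin{align}\label{mv}
\text{minimize }\ \mathrm{Var}(X_T)\quad\text{subject to}\quad \E[X_T]=z,\ \ \pi\in\mathcal U.
\end{align}

Put $\langle u,v\rangle=u^\top\Sigma v$ and $\|v\|^2=\langle v,v\rangle$. Let $v_0$ maximize $2\mu^\top v-\|v\|^2$ over $\R^m_+$. Then
\begin{align}\label{static}
\lambda_0:=\Sigma v_0-\mu\in\R^m_+,\qquad \lambda_0^\top v_0=0,\qquad a:=\|v_0\|^2=\mu^\top v_0>0 .
\end{align}
The static long-only \emph{tangency portfolio} is $p^*=v_0/\mathbf 1^\top v_0$. We say that it \emph{strictly rejects} the stocks in
\[
J=\{i\mid\lambda_{0,i}>0\}.
\]
This set is empty exactly when $\Sigma^{-1}\mu\in\R^m_+$. We shall often use two consequences of \eqref{cov} and \eqref{static}:
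\begin{align}\label{basic}
\int(v^\top\beta)^2\dd\nu\leq\|v\|^2\quad(v\in\R^m),\qquad \mu^\top v\leq\sqrt a\,\|v\|\quad(v\in\R^m_+).
\end{align}

\section{Riccati equation and a speed limit.}\label{sec:riccati}

\subsection{Efficient portfolio and glide path.}

Fix a market in $\cM$, and set
\[
\phi_v(\beta)=(v^\top\beta-1)^+,\qquad G(v)=\int\phi_v^2\dd\nu .
\]
The function $G$ is convex and $C^1$, with $\nabla G(v)=2\int\phi_v\,\beta\dd\nu$ and $G(v)\leq\|v\|^2$. For $\rho\geq0$ let
\begin{align}\label{defh}
h(\rho)=\max_{v\in\R^m_+}\big\{2\mu^\top v-\|v\|^2-\rho\,G(v)\big\},
\end{align}
and let $\hat v(\rho)$ be the unique maximizer. Thus $\hat v(0)=v_0$ and $h\leq h(0)=a$. A vector $v\in\R^m_+$ equals $\hat v(\rho)$ if and only if
\begin{align}\label{kkt}
\lambda:=\Sigma v+\rho\int\phi_v\,\beta\dd\nu-\mu\in\R^m_+\quad\text{and}\quad\lambda^\top v=0 .
\end{align}

\begin{lemma}\label{est}
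Write $v=\hat v(\rho)$, $g=G(v)$ and $r=1+\rho$.
\begin{itemize}
\item[(a)] We have $0<\|v\|\leq\sqrt a$ and $rg\leq\mu^\top v\leq h(\rho)$.
\item[(b)] We have $h(\rho)\leq\dfrac{2\sqrt r}{1+\sqrt r}\,\sqrt a\,\|v\|$.
\item[(c)] The map $\hat v$ is Lipschitz, $h$ is $C^1$ with $h'(\rho)=-g$, and $\|\hat v'(\rho)\|\leq\psi(\rho)\sqrt g$ for a.e.\ $\rho$, where
\[
\psi(\rho)=\max_{0\leq s\leq1}\frac{s}{1+\rho s^2}=
\begin{cases}1/(1+\rho),&\rho\leq1,\\ 1/(2\sqrt\rho),&\rho\geq1.\end{cases}
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) The vector $0$ violates \eqref{kkt}. From $\lambda^\top v=0$ we get
\[
\mu^\top v=\|v\|^2+\rho\int\phi_v(\phi_v+1)\dd\nu\geq\|v\|^2+\rho g .
\]
The assertions follow from this, $g\leq\|v\|^2$, \eqref{basic} and \eqref{defh}.

(b) For $\rho=0$ there is equality. Let $\rho>0$ and $s=\|v\|/\sqrt a\in(0,1]$. The inequality $\lambda^\top v_0\geq0$, the Cauchy--Schwarz inequality and \eqref{basic} give $a\leq\sqrt a\,\|v\|+\rho\sqrt{ag}$. Hence $\rho^2g\geq a(1-s)^2$, and
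\[
\frac{h(\rho)}a\leq2s-s^2-\frac{(1-s)^2}\rho=\frac{2rs-(rs^2+1)}{r-1}\leq\frac{2s(r-\sqrt r)}{r-1}=\frac{2s\sqrt r}{1+\sqrt r}.
\]

(c) Let the subscripts $1,2$ refer to two values $\rho_1,\rho_2$. By \eqref{kkt}, $(\lambda_2-\lambda_1)^\top(v_2-v_1)\leq0$, that is,
\[
\|v_2-v_1\|^2+\int(\rho_2\phi_2-\rho_1\phi_1)\,(v_2-v_1)^\top\beta\dd\nu\leq0 .
\]
With $\bar\phi_j=(v_j^\top\beta-1)^-$, the integrand equals
\[
\rho_2(\phi_2-\phi_1)^2+(\rho_2-\rho_1)\phi_1(\phi_2-\phi_1)+\rho_2\phi_2\bar\phi_1+\rho_1\phi_1\bar\phi_2,
\]
and the last two terms are nonnegative. Put $A=\|v_2-v_1\|$. By \eqref{basic}, the $L^2(\nu)$ norm of $\phi_2-\phi_1$ is $sA$ for some $s\in[0,1]$. So $(1+\rho_2s^2)A^2\leq|\rho_2-\rho_1|\sqrt{g_1}\,sA$, and
\[
A\leq\psi(\rho_2)\sqrt{g_1}\,|\rho_2-\rho_1|.
\]
Since $g_1\leq a$, this proves the claims on $\hat v$. Finally, \eqref{defh} shows that $h(\rho_2)-h(\rho_1)$ lies between $-g_1(\rho_2-\rho_1)$ and $-g_2(\rho_2-\rho_1)$, and $g$ is continuous in $\rho$.
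\end{proof}

Since $h$ is $C^1$ and $0<h\leq a$, the equation
\begin{align}\label{ric}
\frac{\mathrm d\rho_\tau}{\mathrm d\tau}=(1+\rho_\tau)\,h(\rho_\tau),\qquad\rho_0=0,
\end{align}
has a unique solution, which is an increasing $C^1$ diffeomorphism of $[0,\infty)$. This is the Riccati system of \cite{SX} under Assumption \ref{assu}. In the notation there, $P_{+,t}=1$, $P_{-,t}=1/(1+\rho_{T-t})$, $\hat v_+=0$ and $\hat v_-=\hat v(\rho_{T-t})$.

The feedback formula below is known from \cite{CS} and, for bounded jumps, \cite{SX}. We include a short verification to cover unbounded jumps in the class $\mathcal U$.

\begin{prop}\label{verif}
Let $d=z+(z-x_0)/\rho_T$. Problem \eqref{mv} has the unique solution
\begin{align}\label{feedback}
\pi^*_t=\hat v(\rho_{T-t})\,(d-X_{t-})^+,
\end{align}
and the efficient frontier is $\mathrm{Var}(X_T)=(z-x_0)^2/\rho_T$. Let $\zeta=\inf\{t\leq T\mid X_t\geq d\}$, with $\inf\emptyset=\infty$. Then $\pi^*\neq0$ before $\zeta$, $\pi^*=0$ after $\zeta$, and
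\begin{align}\label{cross}
\PP(\zeta\leq T)\leq\int_0^T\nu\big\{\beta\mid\hat v(\rho_\tau)^\top\beta\geq1\big\}\dd\tau .
\end{align}
\end{prop}

\begin{proof}
Put $P_t=1/(1+\rho_{T-t})$, so that $\dot P_t=P_th(\rho_{T-t})$, and $\varphi(t,y)=P_ty^2+(1-P_t)(y^+)^2$. Let $Y=X-d$ for some $\pi\in\mathcal U$, and note that $Y_0<0$. Since $(y^+)^2$ has a Lipschitz derivative, the Meyer--It\^o formula \cite[Chapter IV, Theorems 70 and 71]{Pr} gives the usual expansion of $\varphi(t,Y_t)$. When $Y_{t-}=y<0$ and $\pi_t=|y|v$, the drift is
\[
P_ty^2\big[h(\rho_{T-t})-2\mu^\top v+\|v\|^2+\rho_{T-t}G(v)\big]\geq0 .
\]
When $y\geq0$, it is at least $2y\mu^\top\pi_t\geq0$ by the convexity of $\varphi(t,\cdot)$. It vanishes in both cases under \eqref{feedback}, which is admissible because the closed-loop equation is Lipschitz. As $\sup_tY_t^2$ is integrable, localization gives $\E[Y_T^2]\geq P_0Y_0^2$, with equality for $\pi^*$.

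Comparing $\pi^*$ with its positive multiples yields $\E[Y_T(Y_T-Y_0)]=0$. So $\E[Y_T]=P_0Y_0$ under $\pi^*$, which means $\E[X_T]=z$. Every portfolio with mean $z$ has variance $\E[Y_T^2]-(z-d)^2$. Hence $\pi^*$ solves \eqref{mv}, with variance $P_0(1-P_0)Y_0^2=(z-x_0)^2/\rho_T$.

By strict convexity, two solutions have the same terminal wealth. If $\bar\pi$ and $\bar X$ are the differences of their portfolios and wealths, then for every $c$,
\[
0=\E[e^{cT}\bar X_T^2]=\E\int_0^Te^{ct}\big(c\bar X_t^2+2\bar X_t\mu^\top\bar\pi_t+\|\bar\pi_t\|^2\big)\dd t .
\]
Taking $c>\mu^\top\Sigma^{-1}\mu$ gives $\bar\pi=0$.

Up to $\zeta$, the process $(d-X)/(d-x_0)$ is the stochastic exponential of $-\int\hat v(\rho_{T-t})^\top\dd R_t$. So $\zeta$ is the time of the first jump $\beta$ with $\hat v(\rho_{T-t})^\top\beta\geq1$, and $X$ is constant afterwards. The right side of \eqref{cross} is the expected number of such jumps.
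\end{proof}

Thus $\rho_\tau$ is the largest squared Sharpe ratio over the horizon $\tau$. For all $x_0$, $z$ and $T$, an efficient investor who holds any stock at time $t$ holds the proportions $p(T-t)$, where
\[
p(\tau):=\frac{\hat v(\rho_\tau)}{\mathbf 1^\top\hat v(\rho_\tau)}\in\Delta,\qquad\tau\geq0 .
\]
We call $p$ the \emph{glide path} of the market. It is locally Lipschitz, and $p(0)=p^*$. Its \emph{angular speed} and its \emph{length} are
\[
V(\tau)=\Big\|\frac{\mathrm d}{\mathrm d\tau}\frac{p(\tau)}{\|p(\tau)\|}\Big\|,\qquad L(T)=\int_0^TV(\tau)\dd\tau .
\]
In this geometry, the cosine of the angle between two portfolios is the correlation of their returns. Since $p\mapsto p/\|p\|$ is bi-Lipschitz on $\Delta$, the length $L(T)$ is comparable to the total variation $\sum_i\int_0^T|\dot p_i|\dd\tau$ of the weights, with constants depending only on $\Sigma$.

\subsection{A speed limit.}

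\begin{thm}\label{speed}
For every market in $\cM$ and every $T>0$,
\begin{align}\label{energy}
\int_0^TV(\tau)^2\dd\tau\leq a\log(1+aT),\qquad L(T)\leq\sqrt{aT\log(1+aT)} .
\end{align}
If $v_0^\top\beta\leq B$ $\nu$-a.e.\ for some $B\geq1$, then both bounds also hold with $B$ in place of $1+aT$.
\end{thm}

\begin{proof}
Use the notation of Lemma \ref{est} at $\rho=\rho_\tau$. By \eqref{ric} and parts (b) and (c) of the lemma, for a.e.\ $\tau$,
\[
V(\tau)\leq\frac{\|\hat v'(\rho)\|\,r\,h(\rho)}{\|v\|}\leq\frac{2r\psi(\rho)}{1+\sqrt r}\,\sqrt{a\,rg}\leq\sqrt{a\,rg}.
\]
Indeed, the last fraction is $2/(1+\sqrt r)\leq1$ for $\rho\leq1$, and $(1+\rho)/(\sqrt\rho+\sqrt{\rho r})\leq1$ for $\rho\geq1$. On the other hand, $h'=-g$ and \eqref{ric} give $rg=-\frac{\mathrm d}{\mathrm d\tau}\log h(\rho_\tau)$. Therefore
\[
\int_0^TV(\tau)^2\dd\tau\leq a\log\frac a{h(\rho_T)} .
\]
By part (a), $\frac{\mathrm d}{\mathrm d\tau}\big(1/h(\rho_\tau)\big)=rg/h(\rho_\tau)\leq1$, so $a/h(\rho_T)\leq1+aT$. If $v_0^\top\beta\leq B$, then $G(v_0/B)=0$, so $h\geq a(2/B-1/B^2)\geq a/B$. The bounds on $L(T)$ follow from the Cauchy--Schwarz inequality.
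\end{proof}

\begin{remark}\label{turnpike}
With bounded jumps, $p(\tau)$ converges as $\tau\to\infty$. Indeed, $rg\leq a$ shows that every limit point of $\hat v(\rho)$ lies in the convex set $\{v\in\R^m_+\mid G(v)=0\}$. By \eqref{defh}, it maximizes $2\mu^\top v-\|v\|^2$ on this set. The maximizer is unique, and it is nonzero because the set contains $v_0/B$.
\end{remark}

\section{Markets with a prescribed glide path.}\label{sec:paths}

\subsection{The square-root clock: A heuristic derivation.}

This subsection only motivates the construction. Take $a=1$ and write the desired feedback as $v=u/k$, where $u$ is the composition normalized by $\mu^\top u=1$. We read \eqref{kkt} as an equation for $\nu$. It involves only the jumps with $u^\top\beta>k$. As the horizon grows, so does $k$, and the jumps drop out one layer after another. Hence \eqref{kkt} becomes a Volterra equation, and the difficulty is to keep its solution positive.

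If the layer $k$ has weight about $e^{-k}$, each equation is dominated by the nearest layers. Tilting these layers should then move $u$ by a small fixed amount per unit of $k$, without loss of positivity. In this regime $\log\rho\approx k$ and $h\approx2/k$, so \eqref{ric} reads $\mathrm dk/\mathrm d\tau\approx2/k$. Thus $k\approx2\sqrt\tau$, and we expect to steer the composition freely at a speed of order $\tau^{-1/2}$. This is the order that \eqref{energy} allows.

\subsection{Realization theorem and its consequences.}

\begin{thm}\label{main}
For every $\varepsilon\in(0,1)$ there exist a constant $c_0>0$ and a function $\bar\rho$ on $[0,\infty)$, depending only on $(\mu,\Sigma,\varepsilon)$, with the following property. Let $I=[0,T_0]$ with $T_0>0$, or $I=[0,\infty)$. Let $w:I\to\Delta$ be a $C^3$ curve such that
\begin{gather}
w(0)=p^*,\qquad w_i=0\ \text{ on }I\cap[0,1/c_0]\ \text{ for }i\in J,\label{start}\\
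|w^{(l)}(\tau)|\leq c_0(1+\tau)^{-l/2},\qquad\tau\in I,\ \ l=1,2,3.\label{slow}
\end{gather}
Then there is a market in $\cM$ such that
\begin{itemize}
\item[(i)] $p(\tau)=w(\tau)$ and $\rho_\tau=\bar\rho(\tau)$ for all $\tau\in I$;
\item[(ii)] $\nu$ is carried by $(0,\infty)^m$, its mass is at most $\varepsilon$, and $\sigma\sigma^\top\geq(1-\varepsilon)\Sigma$;
\item[(iii)] $\PP(\zeta\leq T)\leq\varepsilon$ for every horizon $T\in I$;
\item[(iv)] the jumps are bounded if $I$ is bounded.
\end{itemize}
\end{thm}

The proof is given in Section \ref{sec:proof}. By (i), all these markets share the same efficient frontier at every horizon in $I$. By (iii), with probability at least $1-\varepsilon$ the investor holds the prescribed composition during the whole investment period. If $J=\emptyset$ and $w$ stays in the interior of $\Delta$, that investor holds a positive amount of every stock throughout. Lifting the ban on short sales would nevertheless replace $w$ by the constant $p^*$.

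\begin{cor}\label{shape}
For a $C^3$ curve $\gamma:[0,1]\to\Delta$, conditions (a)--(c) below are equivalent.
\begin{itemize}
\item[(a)] For some $T>0$, some market in $\cM$ satisfies $p(T-t)=\gamma(t/T)$ for all $t\in[0,T]$.
\item[(b)] For every sufficiently large $T$, there is such a market with bounded jumps.
\item[(c)] $\gamma(1)=p^*$, and $\gamma_i=0$ in a neighborhood of $1$ for each $i\in J$.
\end{itemize}
\end{cor}

\begin{proof}
Clearly (b) implies (a). The multiplier in \eqref{kkt} is continuous in $\rho$ and equals $\lambda_0$ at $\rho=0$. So $\hat v_i(\rho)=0$ for $i\in J$ and small $\rho$, and (a) implies (c). Under (c), the curve $w(\tau)=\gamma(1-\tau/T)$ has $w^{(l)}=O(T^{-l})$. It satisfies \eqref{start} and \eqref{slow} on $[0,T]$ for large $T$, so Theorem \ref{main} gives (b).
\end{proof}

\begin{cor}\label{clock}
Let $\gamma:[0,\infty)\to\Delta$ be a $C^3$ curve with bounded derivatives of orders $1,2,3$, such that $\gamma(0)=p^*$ and $\gamma_i=0$ near $0$ for $i\in J$. For $\eta>0$ put
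\[
w_\eta(\tau)=\gamma\big(\eta(\sqrt{1+\tau}-1)\big),\qquad\tau\geq0 .
\]
\begin{itemize}
\item[(a)] For all sufficiently small $\eta$, $w_\eta$ is the glide path of a market in $\cM$.
\item[(b)] If $\|(\gamma/\|\gamma\|)'\|\geq1$ outside a bounded interval and $\eta>2\sqrt a$, then $w_\eta$ is not the glide path of any market in $\cM$.
\end{itemize}
In particular, there is a market in $\cM$ for which every point of $\Delta$ is a limit point of $p(\tau)$ as $\tau\to\infty$.
\end{cor}

\begin{proof}
For $\eta\leq1$ the chain rule gives $|w_\eta^{(l)}(\tau)|\leq C_\gamma\,\eta(1+\tau)^{-l/2}$. The components in $J$ vanish on an interval that increases to $[0,\infty)$ as $\eta\to0$. So (a) follows from Theorem \ref{main}. In case (b) we would have $\int_0^TV^2\dd\tau\geq\frac{\eta^2}4\log T-O(1)$, contradicting \eqref{energy}. For the last claim, let $\gamma$ rest at $p^*$ on $[0,1]$ and then join the successive terms of a dense sequence in $\Delta$ by segments. Traverse each segment in unit time with one fixed smooth step function, and apply (a).
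\end{proof}

By Remark \ref{turnpike}, the last market necessarily has unbounded jumps. So the restriction to bounded $I$ in Theorem \ref{main}(iv) cannot be removed.

\section{Proof of Theorem \ref{main}.}\label{sec:proof}

Replacing $(\mu,\Sigma,\nu,\tau)$ by $(\mu/a,\Sigma/a,\nu/a,a\tau)$ leaves $\hat v(\cdot)$ unchanged, and only rescales $c_0$ and the mass of $\nu$. So we assume $a=1$.

We use two small parameters $\theta,\delta\in(0,1)$. They are chosen in the following order: first $\theta$ (Steps 3 and 4), then $\delta$ (Steps 5 and 6), and finally $c_0\leq1$ (as described in Step 2). Constants $C$ depend only on $(\mu,\Sigma)$, while $C_\delta$ may also depend on $\delta$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$.

\medskip\noindent\textbf{Step 1. The prescribed Riccati solution.}
For $x\geq0$ define
\[
f(x)=\frac{1+2x}{(1+x)^2},\qquad\varrho(x)=\frac{xe^x}\delta,\qquad\Gamma(x)=2\delta\int_x^\infty\frac{e^{-\xi}}{(1+\xi)^3}\dd\xi,\qquad H=f-\varrho\,\Gamma .
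\]
These will be the values of $2\mu^\top v-\|v\|^2$, $\rho$, $G$ and $h$ along the path. Note that
\begin{align}\label{fprime}
f'(x)=-\frac{2x}{(1+x)^3}=\varrho(x)\Gamma'(x).
\end{align}
We have $\varrho(x)\Gamma(x)=2x\int_0^\infty e^{-s}(1+x+s)^{-3}\dd s\leq2x/(1+x)^3$. So $H$ does not depend on $\delta$, and
\[
\frac1{2(1+x)}\leq H(x)\leq\frac2{1+x},\qquad|H'(x)|+|H''(x)|\leq\frac C{1+x}.
\]
The horizon attached to $x$ will be
\begin{align}\label{defT}
\sT(x)=\int_0^x\frac{\varrho'(\xi)}{(1+\varrho(\xi))H(\xi)}\dd\xi=\int_0^x\frac{1+\xi}{(\xi+\delta e^{-\xi})H(\xi)}\dd\xi .
\end{align}
Since $(x+\delta)/3\leq x+\delta e^{-x}\leq1+x$, we obtain
\begin{align}\label{Tbound}
\frac{1+x}2\leq\sT'(x)\leq\frac{6(1+x)^2}{x+\delta},\qquad|\sT^{(l)}(x)|\leq C_\delta(1+x),\quad l=1,2,3.
\end{align}
In particular, $\sT$ is a diffeomorphism of $[0,\infty)$ with $1+\sT(x)\geq(1+x)^2/4$. Set $\bar\rho=\varrho\circ\sT^{-1}$. It does not depend on $w$.

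\medskip\noindent\textbf{Step 2. The curve in the new clock.}
The curve $\tilde w=w/\mu^\top w$ starts at $v_0$ and satisfies \eqref{slow} with $Cc_0$ in place of $c_0$. If $I=[0,T_0]$, extend it to $\tau>T_0$ by
\[
\tilde w(\tau)=\tilde w(T_0)+\chi\Big(\frac{\tau-T_0}{\sqrt{1+T_0}}\Big)\sum_{l=1}^3\frac{(\tau-T_0)^l}{l!}\,\tilde w^{(l)}(T_0).
\]
The extension is $C^3$ and obeys the same derivative bounds with a larger $C$. It satisfies $|\tilde w|\leq C$ and $\mu^\top\tilde w=1$, and its components in $J$ vanish on $[0,1/c_0]$. We shall not need it to be nonnegative outside $I$.

Put $u=\tilde w\circ\sT$. By \eqref{Tbound} and the chain rule, $|u^{(l)}|\leq C_\delta c_0$ for $l=1,2,3$. Choose $c_0$ so small that $C_\delta c_0\leq\theta^2$ and $1/c_0\geq\sT(\theta^{-2})$. Then
\begin{align}\label{ubound}
u(0)=v_0,\quad\mu^\top u=1,\quad|u|\leq C,\quad|u^{(l)}|\leq\theta^2\ \ (l=1,2,3),\quad\lambda_0^\top u=0\text{ on }[0,\theta^{-2}].
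\end{align}
Steps 3 and 4 use no other property of $u$, so the choice of $\theta$ does not depend on $\delta$.

We need an elementary fact. Suppose $F\in C^3[0,\infty)$, $F(0)=0$, $|F|\leq C$ and $|F^{(l)}|\leq C\theta^2$ for $l=1,2,3$. Then $\tilde F(x)=F(x)/x$ is $C^2$ on $[0,\infty)$, and
\begin{align}\label{divide}
|\tilde F|\leq C\min\Big\{\theta^2,\frac1{1+x}\Big\},\qquad|\tilde F'|+|\tilde F''|\leq\frac{C\theta^2}{1+x}.
\end{align}
This follows from $\tilde F(x)=\int_0^1F'(sx)\dd s$ and, for $x\geq1$, from $x\tilde F'=F'-\tilde F$ and $x\tilde F''=F''-2\tilde F'$.

Define
\[
\Lambda(x)=\chi(\theta^2x)\lambda_0,\qquad y(x)=\frac{\Sigma u(x)-\mu-\Lambda(x)}x,\qquad\omega(x)=\min\Big\{\theta,\frac1{\theta(1+x)}\Big\}.
\]
The numerator of $y$ vanishes at $0$ by \eqref{static}. Hence \eqref{ubound} and \eqref{divide} give
\begin{align}\label{ybound}
\Lambda^\top u=\Lambda^\top u'=0,\qquad|y|+|y'|+|y''|\leq C\theta\omega .
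\end{align}

\medskip\noindent\textbf{Step 3. The size of the position.}
Let $Q(x)=(1+2x)(\|u(x)\|^2-1)/x^2$. On $[0,\theta^{-2}]$ we have $\langle v_0,u\rangle=(\mu+\lambda_0)^\top u=1$, so that $Q=(1+2x)\|(u-v_0)/x\|^2$ there. Apply \eqref{divide} to $u-v_0$ for $x\leq1$, and to $\|u\|^2-1$ for $x\geq1$. It follows that $Q\in C^2[0,\infty)$ and
\begin{align}\label{Qbound}
|Q|+(1+x)(|Q'|+|Q''|)\leq C\theta^2 .
\end{align}
For small $\theta$ we may therefore define
\[
\kappa=\frac{1+x}{1+2x}\big(1-\sqrt{1-Q}\big),\qquad k=1+x(1-\kappa),\qquad v=\frac uk .
\]
The function $\kappa$ also satisfies \eqref{Qbound}. Consequently,
\begin{align}\label{kbound}
|k'-1|+|k''|\leq C\theta^2,\qquad\frac{1+x}2\leq k\leq2(1+x).
\end{align}
By the definition of $k$, we have $fk-1=\frac x{1+x}\sqrt{1-Q}$. Squaring gives $(fk-1)^2=1-f\|u\|^2$, that is,
\begin{align}\label{level}
2\mu^\top v(x)-\|v(x)\|^2=f(x),\qquad x\geq0 .
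\end{align}

\medskip\noindent\textbf{Step 4. The Volterra equations.}
The jumps will lie on the $2m$ curves
\[
\beta_{i,\pm}(\xi)=n_{i,\pm}(\xi)\big(\mu\pm\omega(\xi)\mathbf e_i\big),\qquad n_{i,\pm}(\xi)=\frac{k(\xi)}{1\pm\omega(\xi)u_i(\xi)},\qquad\xi\geq0 .
\]
For small $\theta$ they lie in $(0,\infty)^m$, and $(1+\xi)/3\leq n_{i,\pm}(\xi)\leq4(1+\xi)$. Let
\[
K_{i,\pm}(x,\xi)=u(x)^\top\beta_{i,\pm}(\xi)-k(x)=k(\xi)-k(x)\pm n_{i,\pm}(\xi)\,\omega(\xi)\big(u_i(x)-u_i(\xi)\big).
\]
Since $n_{i,\pm}\omega\leq4/\theta$, \eqref{ubound} and \eqref{kbound} give, for all $x,\xi\geq0$,
\begin{align}\label{kernel}
K_{i,\pm}(\xi,\xi)=0,\qquad|\partial_xK_{i,\pm}+1|+|\partial_x^2K_{i,\pm}|\leq C\theta .
\end{align}
Thus, for small $\theta$, $K_{i,\pm}(x,\xi)$ has the sign of $\xi-x$, and
\begin{align}\label{nested}
\phi_{v(x)}\big(\beta_{i,\pm}(\xi)\big)=\frac{K_{i,\pm}(x,\xi)}{k(x)}\,1_{\{\xi\geq x\}} .
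\end{align}

Let $C_b$ be the space of bounded continuous functions on $[0,\infty)$ with the supremum norm. For $q\in C_b$ set
\[
(\cK_{i,\pm}q)(x)=\int_x^\infty K_{i,\pm}(x,\xi)\,q(\xi)\,e^{-\xi}\dd\xi .
\]
We claim that, for small $\theta$ and each $i$, the system
\begin{align}\label{volterra}
\begin{cases}
\cK_{i,+}q_{i,+}+\cK_{i,-}q_{i,-}=\dfrac1m\,e^{-x}(1-\kappa),\\[6pt]
\cK_{i,+}(\omega q_{i,+})-\cK_{i,-}(\omega q_{i,-})=-e^{-x}y_i
\end{cases}
\end{align}
has a solution in $C_b\times C_b$ with $\frac1{4m}\leq q_{i,\pm}\leq\frac1m$.

To see this, omit the subscripts and differentiate twice:
\[
(\cK q)''(x)=-(\partial_xK)(x,x)\,q(x)e^{-x}+\int_x^\infty\partial_x^2K(x,\xi)\,q(\xi)e^{-\xi}\dd\xi .
\]
By \eqref{kernel}, $|e^x(\cK q)''(x)-q(x)|\leq C\theta\sup_{\xi\geq x}|q(\xi)|$. Because $\omega$ is nonincreasing, this also gives
\[
\Big|\frac{e^x}{\omega(x)}\big(\cK(\omega q)\big)''(x)-q(x)\Big|\leq C\theta\sup|q| .
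\]
Now differentiate \eqref{volterra} twice, and multiply the first equation by $e^x$ and the second by $e^x/\omega(x)$. The left side becomes a bounded linear operator on $C_b\times C_b$, at distance at most $C\theta$ from the invertible operator $(q_+,q_-)\mapsto(q_++q_-,\,q_+-q_-)$. By \eqref{ybound} and the bound on $\kappa$, the right side becomes an element of $C_b\times C_b$ at distance at most $C\theta$ from $(1/m,0)$. For small $\theta$, the Neumann series gives a solution with $|q_{i,\pm}-\frac1{2m}|\leq C\theta\leq\frac1{4m}$.

For this solution, the two sides of each equation in \eqref{volterra} differ by an affine function. Both sides tend to $0$ at infinity, so they coincide. This proves the claim, and we now fix $\theta$.

\medskip\noindent\textbf{Step 5. The market, and proof of (i) and (ii).}
Define $\nu$ by
\begin{align}\label{defnu}
\int F\dd\nu=\delta\sum_{i=1}^m\sum_\pm\int_0^\infty F\big(\beta_{i,\pm}(\xi)\big)\,\frac{q_{i,\pm}(\xi)}{n_{i,\pm}(\xi)}\,e^{-\xi}\dd\xi .
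\end{align}
It is a positive measure on $(0,\infty)^m$ with $\int(1+|\beta|^2)\dd\nu\leq C\delta$. For small $\delta$, the matrix $\sigma=(\Sigma-\int\beta\beta^\top\dd\nu)^{1/2}$ is well defined, and $(\sigma,\nu)\in\cM$ satisfies (ii).

By \eqref{nested} and \eqref{volterra},
\[
\int\phi_{v(x)}\,\beta\dd\nu=\frac{\delta e^{-x}}{k(x)}\big((1-\kappa(x))\mu-y(x)\big).
\]
Multiply by $\varrho(x)$, and use $x(1-\kappa)=k-1$ and the definition of $y$. This gives
\begin{align}\label{force}
\varrho(x)\int\phi_{v(x)}\,\beta\dd\nu=\mu-\Sigma v(x)+\frac{\Lambda(x)}{k(x)},\qquad x\geq0 .
\end{align}
If $\sT(x)\in I$, then $v(x)\in\R^m_+$, and \eqref{kkt} holds with $\lambda=\Lambda(x)/k(x)$. Hence $\hat v(\varrho(x))=v(x)$ for these $x$.

It remains to check that this point is reached at the right horizon. By \eqref{force}, \eqref{ybound}, \eqref{level} and \eqref{fprime}, for all $x>0$,
\[
\varrho(x)\frac{\mathrm d}{\mathrm dx}G(v(x))=2\big(\mu-\Sigma v(x)\big)^\top v'(x)=f'(x)=\varrho(x)\Gamma'(x).
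\]
Both $G(v(x))\leq\|v(x)\|^2$ and $\Gamma(x)$ tend to $0$ at infinity, so they are equal. Therefore $h(\varrho(x))=H(x)$ whenever $\sT(x)\in I$. In view of \eqref{defT}, $\bar\rho$ solves \eqref{ric} on $I$, and so $\rho_\tau=\bar\rho(\tau)$ there. For $\tau=\sT(x)\in I$, the vector $\hat v(\rho_\tau)=v(x)$ is a positive multiple of $w(\tau)$. This proves (i).

\medskip\noindent\textbf{Step 6. Proof of (iii) and (iv).}
We have $v(x)^\top\beta_{i,\pm}(\xi)\geq1$ only if $\xi\geq x$. So $\nu\{v(x)^\top\beta\geq1\}\leq C\delta e^{-x}$. By \eqref{cross} and \eqref{Tbound},
\[
\PP(\zeta\leq T)\leq C\int_0^\infty\frac\delta{x+\delta}\,(1+x)^2e^{-x}\dd x,\qquad T\in I.
\]
The right side tends to $0$ with $\delta$, by dominated convergence. This gives (iii), and we now fix $\delta$.

For (iv) we use Tchakaloff's theorem in the following form \cite{BT}: if a finite positive measure on $\R^m$ is carried by a Borel set $A$ and has finite second moments, then some positive measure on a finite subset of $A$ has the same moments of degrees $0$, $1$ and $2$.

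Let $I=[0,T_0]$ and $\bar x=\sT^{-1}(T_0)$. The part of \eqref{defnu} coming from $\xi\leq\bar x$ has bounded support. The part coming from $\xi>\bar x$ is carried by
\[
A=\{\beta\in(0,\infty)^m\mid v(x)^\top\beta\geq1\text{ for all }x\in[0,\bar x]\}.
\]
Replace the latter part by a finitely supported measure as above. On $A$, the function $\phi_{v(x)}$ is affine for each $x\leq\bar x$. So the replacement changes none of
\[
\int\dd\nu,\quad\int\beta\beta^\top\dd\nu,\quad\int\phi_{v(x)}\,\beta\dd\nu,\quad G(v(x)),\quad\nu\{v(x)^\top\beta\geq1\},\qquad x\leq\bar x .
\]
Hence $\hat v(\varrho(x))=v(x)$ and $h(\varrho(x))=H(x)$ still hold for $x\leq\bar x$, and (i)--(iii) remain true. The new jumps are bounded, which completes the proof. \qed

\section{Examples with the longest glide paths.}\label{sec:examples}

The curves in Theorem \ref{main} have length $O(\sqrt T)$ on $[0,T]$, whereas Theorem \ref{speed} allows an extra factor $\sqrt{\log T}$. We now show that this factor is attained, by small and rapid oscillations.

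\begin{thm}\label{turnover}
Suppose that $p^*$ has at least two positive components. There is a constant $C_0>1$, depending only on $(\mu,\Sigma)$, such that for all $T,M\geq C_0$,
\[
\frac1{C_0}\sqrt{T\log(T\wedge M)}\leq\sup_{(\sigma,\nu)\in\cM_M}L(T)\leq C_0\sqrt{T\log(T\wedge M)} .
\]
In particular, $\sup_{\cM}L(T)$ has exact order $\sqrt{T\log T}$ as $T\to\infty$.
\end{thm}

The upper bounds follow from Theorem \ref{speed}, with $B=\max\{1,|v_0|M\}$. For the lower bound we again rescale time so that $a=1$.

\subsection{A market with jumps on two rays.}

By assumption, there is a vector $v_1$ that vanishes wherever $v_0$ does, with $\langle v_0,v_1\rangle=0$ and $\|v_1\|=1$. Then $\lambda_0^\top v_1=\mu^\top v_1=0$. Let $\eta\in(0,1)$ be a small constant depending only on $(\mu,\Sigma)$. Let $\theta>0$ be sufficiently small, $b\in[\theta,e^{-4}]$ and $\bar x=(1-b)/\theta^2$. For $0\leq x\leq\bar x$ put
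\[
\varrho(x)=2xe^x,\qquad v(x)=(1-\theta^2x)\,v_0+\eta\theta^3x\sin x\;v_1 .
\]
The coefficient of $v_0$ is at least $\theta$, and that of $v_1$ is at most $\eta\theta$ in absolute value. So $v(x)\in\R^m_+$ for small $\eta$.

The vectors $\ell_\pm=\Sigma(v_0\pm\theta v_1)$ have positive components for small $\theta$, because $\Sigma v_0=\mu+\lambda_0$ does. Define
\[
u_\pm(x)=\ell_\pm^\top v(x)=1-\theta^2x\pm\eta\theta^4x\sin x,\qquad g_\pm(x)=\frac{\theta^2}4e^{-x}(1\mp\eta\sin x).
\]
Then
\begin{align}\label{split}
\varrho(x)\big(g_+(x)\ell_++g_-(x)\ell_-\big)=\Sigma\big(v_0-v(x)\big).
\end{align}
Since $\theta^2x\leq1$, we have $u_\pm'=-\theta^2(1+O(\eta))$ and $u_\pm''=O(\eta\theta^2)$, with absolute implied constants. Hence $q_\pm:=g_\pm'/u_\pm'$ satisfies
\[
q_\pm(x)=\tfrac14e^{-x}(1+O(\eta))>0,\qquad-q_\pm'(x)=\tfrac14e^{-x}(1+O(\eta))>0 .
\]
The numbers $\bar u_\pm=u_\pm(\bar x)-g_\pm(\bar x)/q_\pm(\bar x)=b+O(\theta^2)$ lie in $[b/2,u_\pm(\bar x))$. Define a positive measure $\nu$ by
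\[
\int F\dd\nu=\sum_\pm\bigg[\int_0^{\bar x}F\Big(\frac{\ell_\pm}{u_\pm(\xi)}\Big)u_\pm(\xi)^2\big(-q_\pm'(\xi)\big)\dd\xi+F\Big(\frac{\ell_\pm}{\bar u_\pm}\Big)\bar u_\pm^2\,q_\pm(\bar x)\bigg].
\]
Its jumps are bounded by $C/b$. By the Cauchy--Schwarz inequality, $\ell_\pm\ell_\pm^\top\leq(1+\theta^2)\Sigma$, so
\[
\int\beta\beta^\top\dd\nu=\sum_\pm q_\pm(0)\,\ell_\pm\ell_\pm^\top\leq\tfrac34\Sigma .
\]
Thus \eqref{cov} holds for some invertible $\sigma$.

Because $u_\pm$ is decreasing,
\[
\int\phi_{v(x)}\,\beta\dd\nu=\sum_\pm\ell_\pm\bigg[\int_x^{\bar x}\big(u_\pm(x)-u_\pm(\xi)\big)\big(-q_\pm'(\xi)\big)\dd\xi+\big(u_\pm(x)-\bar u_\pm\big)q_\pm(\bar x)\bigg].
\]
The bracket has derivative $u_\pm'q_\pm=g_\pm'$ and equals $g_\pm(\bar x)$ at $\bar x$. So it equals $g_\pm(x)$. By \eqref{split}, condition \eqref{kkt} holds with $\lambda=\lambda_0$, and we conclude that
\[
\hat v(\varrho(x))=v(x),\qquad0\leq x\leq\bar x .
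\]

\subsection{Length of the glide path.}

Let $\bar\tau$ be the horizon at which $\rho_{\bar\tau}=\varrho(\bar x)$. Lemma \ref{est}(a) gives $h(\varrho(x))\geq\mu^\top v(x)=1-\theta^2x$. Also $\varrho'\leq2(1+\varrho)$, since $(1-x)e^x\leq1$. By \eqref{ric},
\begin{align}\label{time}
\bar\tau=\int_0^{\bar x}\frac{\varrho'(x)}{(1+\varrho(x))\,h(\varrho(x))}\dd x\leq\frac2{\theta^2}\log\frac1b .
\end{align}

The vector $v(x)$ stays in the plane with orthonormal basis $v_0,v_1$. Its polar angle is
\[
\alpha(x)=\arctan\big(\eta\theta\,\Phi(x)\sin x\big),\qquad\Phi(x)=\frac{\theta^2x}{1-\theta^2x}\leq\frac1\theta,
\]
and $L(\bar\tau)$ is the total variation of $\alpha$ on $[0,\bar x]$. Recall that $2\arctan s\geq s$ on $[0,1]$. So the variation on each interval $[j\pi,(j+1)\pi]\subseteq[0,\bar x]$ is at least $\eta\theta\,\Phi((j+\frac12)\pi)$. As $\Phi$ is increasing,
\begin{align}\label{length}
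L(\bar\tau)\geq\frac{\eta\theta}\pi\int_0^{\bar x-2\pi}\Phi(x)\dd x\geq\frac\eta{\pi\theta}\Big(\log\frac1b-1-2\pi\theta\Big)\geq\frac\eta{2\pi\theta}\log\frac1b ,
\end{align}
where the last step uses $\theta\leq b\leq e^{-4}$.

Given $T$ and $M$, choose
\[
b=(T\wedge M)^{-1/3},\qquad\theta=\Big(\frac2T\log\frac1b\Big)^{1/2}.
\]
If $T\wedge M$ is large enough, then $\theta$ is as small as required, $\theta\leq T^{-1/3}\leq b\leq e^{-4}$, and $C/b\leq M$. The market then belongs to $\cM_M$, and $\bar\tau\leq T$ by \eqref{time}. Finally, \eqref{length} yields
\[
L(T)\geq\frac\eta{2\pi\sqrt6}\sqrt{T\log(T\wedge M)},
\]
which proves Theorem \ref{turnover}. \qed

\begin{remark}
The market just constructed depends on $T$ and $M$. We have not determined the best constants in Theorem \ref{turnover} or the critical value of $\eta$ in Corollary \ref{clock}. Nor do we treat negative risk premia, for which the efficient investor keeps trading above the level $d$.
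\end{remark}

\end{document}
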